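\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1.}}

\title[A short convergence proof for single-loop bilevel methods]{Single-loop Bilevel Optimization without Global Smoothness\\ A Short Convergence Proof}
\author{Claude}
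\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tanji, Vaiter and Laguel proved an $O(1/T)$ rate for \textsc{badr-gd}, a single-loop method for bilevel problems whose lower objective has an unbounded mixed derivative. We derive their theorem from three short lemmas, with the same assumptions and constants and for a larger range of step sizes. We also show that the companion bound stated for the clipped stochastic method \textsc{badr-sgd} can fail when a constraint is active. The same three lemmas give a corrected bound, with no fourth-order term in the Lyapunov function.
\end{abstract}
\maketitle

\section{Introduction}

A model serving several demographic groups can be trained by minimizing a convex combination $\sum_a\lambda_aF_a(w)$ of the group losses. Tanji, Vaiter and Laguel~\cite{TVL} choose the weights $\lambda$ so that the trained model minimizes a given unfairness metric. The resulting bilevel problem falls outside the usual theory. Its mixed derivative is made of the gradients $\nabla F_a$, which are unbounded for strongly convex losses.

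The main convergence result of that paper \cite[Theorem~4]{TVL} says that the single-loop method \textsc{badr-gd} converges at rate $O(1/T)$ nonetheless, at both levels. Its proof goes through twelve auxiliary statements. A stochastic complement \cite[Theorem~7]{TVL} takes nine more. In this work, three lemmas suffice to prove the first theorem in full and a corrected version of the second.

\subsubsection*{Related work}\leavevmode

\head{Single-loop bilevel methods}
\textsc{badr-gd} is a projected variant of SOBA, due to Dagr\'eou, Ablin, Vaiter and Moreau~\cite{DAVM}. We use their three-term Lyapunov function. As in \cite{DAVM,CXB}, we compare the dual iterate directly with the exact dual solution. Tracking inequalities for the lower and dual iterates are developed abstractly by Dizon and Valkonen~\cite{DV}; see also~\cite{SV}. Zhou et al.~\cite{Zhou} sharpen the rates of~\cite{JLLY} by writing the error recursions before squaring them, and we do the same. Their proof, like that of~\cite{TVL}, passes through a second dual solution attached to the inexact lower iterate, and it unrolls the recursions. We need neither step. The analyses in \cite{DAVM,CXB,JLLY,Zhou} assume a bounded mixed derivative. The idea of replacing this assumption by a bound on the dual iterates, or on their second moments, comes from~\cite{TVL}.

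\head{Clipping}
Bounds on unsquared gradient norms for clipped methods are studied in~\cite{KHS}. Gong, Hao and Liu~\cite{GHL} use normalized upper steps to limit the drift of the lower solution, and control a product of errors by high-probability estimates under light-tailed noise. Clipping after a projection is used in another setting in~\cite{BK}.

\subsubsection*{Contributions}\leavevmode

\head{A short proof of the deterministic theorem}
One perturbation lemma gives the smoothness of the implicit objective, the contraction of the dual error and the bound on the gradient error. Convexity of the square then turns the error recursions into telescoping inequalities, with no parameters to tune. We never estimate a difference of inverse Hessians or of Jacobians, and we use no lemma of~\cite{TVL}.

\head{A corrected stochastic theorem}
We give a three-group counterexample to \cite[Theorem~7]{TVL}. It arises because the algorithm clips the gradient, whereas the proof clips the projected step. We prove a bound for each rule, with constants of our own. The product of lower and dual errors requires a quartic Lyapunov term in~\cite{TVL}. We observe that it only ever multiplies a step of bounded length, so the quadratic terms already control it.

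\subsubsection*{Organization of the paper}
Section~\ref{sec:methods} recalls the algorithms and states the results. Appendix~\ref{app:det} proves the deterministic theorem. Appendix~\ref{app:sto} treats the stochastic case and is not needed for it.

\section{Single-loop methods}\label{sec:methods}

\subsection{Algorithms}
Let $\cC$ be a nonempty compact convex set in a Euclidean space. The problem is
\[
\min_{\lambda\in\cC}\ \varphi(\lambda)\triangleq\cU(w^\star(\lambda),\lambda),
\qquad w^\star(\lambda)\triangleq\argmin_{w\in\RR^d}\cF(w,\lambda),
\]
where $\cU$ is $C^1$ and $\cF$ is $C^2$ near $\RR^d\times\cC$. Write $A=\nabla^2_{w,w}\cF$, $B=\nabla^2_{w,\lambda}\cF$ and
\[
h(w,v,\lambda)\triangleq\nabla_w\cU(w,\lambda)+A(w,\lambda)v,\qquad
g(w,v,\lambda)\triangleq\nabla_\lambda\cU(w,\lambda)+B(w,\lambda)^\top v.
\]
From $w_0,v_0\in\RR^d$ and $\lambda_0\in\cC$, \textsc{badr-gd} iterates
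\begin{equation}\label{eq:gd}
\begin{aligned}
w_{t+1}&=w_t-\tau\nabla_w\cF(w_t,\lambda_t),\\
v_{t+1}&=v_t-\rho\,h(w_t,v_t,\lambda_t),\\
\lambda_{t+1}&=\proj_\cC\big(\lambda_t-\gamma\,g(w_t,v_t,\lambda_t)\big).
\end{aligned}
\end{equation}
The stochastic iteration replaces every derivative by an estimate. If $\tilde g_t$ is the resulting estimate of $g$, the last update becomes $\lambda_{t+1}=\proj_\cC(\lambda_t-\gamma\theta_t\tilde g_t)$. Given a threshold $C>0$, we distinguish two choices of $\theta_t$.
\begin{itemize}
\item \emph{Gradient clipping}: $\theta_t=\min(1,C/\|\tilde g_t\|)$. This is \textsc{badr-sgd}.
\item \emph{Step clipping}: $\theta_t$ is the largest number in $(0,1]$ for which $\|\lambda_{t+1}-\lambda_t\|\le\gamma C$. This realizes the implicit rule used in the proof of \cite[Lemma~29]{TVL}.
\end{itemize}

\subsection{Convergence analysis}
Lipschitz continuity in $(w,\lambda)$ refers to the distance $\|w-w'\|+\|\lambda-\lambda'\|$ on $\RR^d\times\cC$. The following conditions are contained in Assumptions~1 and~2 of~\cite{TVL}.

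\begin{assumption}\label{as:U}
$\cU$ is $G$-Lipschitz, and $\nabla_w\cU$ and $\nabla_\lambda\cU$ are $\ell$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:F}
We have $\mu I\preceq A\preceq LI$. The map $A$ is $H$-Lipschitz, the map $B$ is $K$-Lipschitz, and $\|B(w^\star(\lambda),\lambda)\|\le M$ for all $\lambda\in\cC$.
\end{assumption}

In~\cite{TVL}, the constants $G,\ell,\mu,L,H,K,M$ are called $L_{\cU,0}$, $L_{\cU,1}$, $\mu_\cF$, $L_{\cF,1}^{w,w}$, $L_{\cF,2}^{w,w}$, $L_{\cF,2}^{w,\lambda}$, $M_\cC$. All are positive, except that $H$ may vanish. Set
\[
R=\frac G\mu,\qquad m=\frac M\mu,\qquad N=\frac{\ell+HR}{\mu},\qquad
L_\varphi=(\ell+KR+MN)(1+m).
\]
Here $N$ and $L_\varphi$ equal the constants $M_{v^\star}$ and $L_\varphi$ of~\cite{TVL}. We always take $\tau=1/L$ and $0<\rho\le1/L$, and we put $\kappa=L/\mu$ and $\kappa'=1/(\rho\mu)$.

The dual solution $v^\star(\lambda)$ is the zero of $h(w^\star(\lambda),\cdot,\lambda)$. Fix weights
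\begin{equation}\label{eq:weights}
\beta=6M^2,\qquad \alpha\ge\max\{12(\ell+KR)^2,\ 8\beta N^2\},
\end{equation}
and let $\Lambda=\kappa^2\alpha m^2+2\kappa'^2\beta N^2(1+m)^2$. To a triple $(w,v,\lambda)$ we attach the errors
\[
x=\|w-w^\star(\lambda)\|,\quad y=\|v-v^\star(\lambda)\|,\quad
\cE=\alpha x^2+\beta y^2,\quad \Phi=\kappa\alpha x^2+\kappa'\beta y^2.
\]
A subscript $t$ denotes their values at $(w_t,v_t,\lambda_t)$. Stationarity is measured by
\[
\bar D_t\triangleq D_\gamma(\lambda_t,\nabla\varphi(\lambda_t)),\qquad\text{where}\quad
D_\eta(\lambda,u)\triangleq\eta^{-1}\big(\lambda-\proj_\cC(\lambda-\eta u)\big).
\]
Finally, let $\Delta=\varphi(\lambda_0)-\inf_\cC\varphi$.

\begin{theorem}\label{thm:det}
Let Assumptions~\ref{as:U} and~\ref{as:F} hold and let $\tau=\rho=1/L$. Suppose, besides~\eqref{eq:weights}, that $\alpha\ge12(\ell+K(R+y_0))^2$ and that $\gamma>0$ satisfies $\gamma L_\varphi+\gamma^2\Lambda\le\frac12$. Then the iterates~\eqref{eq:gd} satisfy, for all $T\ge1$,
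\begin{equation}\label{eq:det}
\frac1T\sum_{t=0}^{T-1}\Big(\|\bar D_t\|^2+\alpha x_t^2+\beta y_t^2\Big)
\le\frac{8\Delta}{\gamma T}+\frac{4\kappa}{T}\big(\alpha x_0^2+\beta y_0^2\big).
\end{equation}
\end{theorem}

\begin{corollary}[Theorem~4 of \cite{TVL}]\label{cor:det}
Let Assumptions~\ref{as:U} and~\ref{as:F} hold, and define
\begin{align*}
\bar\alpha_j&=12\big(\ell+K(j\kappa R+y_0)\big)^2+2568\,\kappa^2M^2N^2,\\
\bar\gamma^{-1}&=2L_\varphi+4\kappa m^2\bar\alpha_4+300\,\kappa M^2N^2(2\kappa m^2+3).
\end{align*}
Then~\eqref{eq:det} holds for $\tau=\rho=1/L$, $\gamma=\min(\kappa^{-1},\bar\gamma)$, $\beta=6M^2$ and $\alpha\in\{\bar\alpha_2,\bar\alpha_4\}$.
\end{corollary}

Both results are proved in Appendix~\ref{app:det}.

\begin{remark}
The weight $\bar\alpha_2$ is the one in the statement of \cite[Theorem~4]{TVL}, and $\bar\alpha_4$ is the one in its proof. The initial dual error is printed there as $\|v_0-\nabla\varphi(\lambda_0)\|$, a difference of vectors from different spaces. We read it as $y_0$, as the final step of that proof does. The term $\beta y_t^2$ on the left of~\eqref{eq:det} is an addition.
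\end{remark}

\begin{remark}
Let $\mu\to0$ with $y_0$ and the other constants fixed, and $H>0$. Theorem~\ref{thm:det} then allows $\gamma$ of order $\kappa^{-4}$, while $\bar\gamma$ has order $\kappa^{-9}$. The step used in~\cite{Zhou}, for an unconstrained alternating method, has order $\kappa^{-5}$.
\end{remark}

For the stochastic iteration we keep the noise model of~\cite{TVL}.

\begin{assumption}\label{as:noise}
Given the past, the estimates of $\nabla_w\cF$, $A$, $B$, $\nabla_w\cU$, $\nabla_\lambda\cU$ are independent and unbiased, with variances at most $V_F$, $V_A$, $V_B$, $V_w$, $V_\lambda$ respectively.
\end{assumption}

Let $V$ be the vector of these bounds and let $\cS[z]=\sqrt z+z/C$. For a certain step $\gamma\le1/L_\varphi$, \cite[Theorem~7]{TVL} asserts that \textsc{badr-sgd} satisfies
\begin{multline}\label{eq:claimed}
\frac1T\sum_{t=0}^{T-1}\EE\big[\|\bar D_t\|+\tilde\alpha^{1/2}x_t\big]\\
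\le\cS\Big[\frac{8\Delta}{\gamma T}+\frac{32\kappa}{T}\big(\tilde\alpha x_0^2+\tilde\beta y_0^2+\tilde\delta x_0^2\|v_0\|^2\big)+\boldsymbol M^\top V+rC^2\Big],
\end{multline}
where $\gamma,\tilde\alpha,\tilde\beta,\tilde\delta,\boldsymbol M,r$ depend on neither $T$ nor $C$. The appendix of~\cite{TVL} defines $\bar D_t$ with the step $\gamma\theta_t$ in place of $\gamma$. The next two results hold under either convention.

\begin{proposition}\label{prop:counter}
Inequality~\eqref{eq:claimed} fails for \textsc{badr-sgd} on a problem with three quadratic group losses and exact oracles, for suitable $T$ and $C$.
\end{proposition}

To state the corrected bound, let $\Gamma=\max_\cC\|\nabla\varphi\|$ and
\begin{align*}
\nu&=\|v_0\|^2+2R^2+2\rho V_w/\mu, & \sigma^2&=V_\lambda+\nu V_B,\\
n&=\big(\alpha\tau V_F+\beta\rho(V_w+\nu V_A)\big)/\mu, & \omega&=3\nu\max\{0,\ 4K^2C^2/\alpha-\beta\}.
\end{align*}

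\begin{theorem}\label{thm:sto}
Let Assumptions~\ref{as:U}--\ref{as:noise} and~\eqref{eq:weights} hold. Take $\tau=1/L$, $\rho\le\min\{1/L,\mu/(4V_A)\}$ and $\gamma^{-1}\ge\max\{2L_\varphi,6\sqrt\Lambda\}$. For $T\ge1$ and $C>0$, set
\[
W=\frac{8\Delta}{\gamma T}+\frac{18}{T}\big(\kappa\alpha x_0^2+\kappa'\beta y_0^2\big)+18n+20\sigma^2+3\omega.
\]
Then
\[
\frac1T\sum_{t=0}^{T-1}\EE\Big[\|\bar D_t\|+\sqrt{\alpha x_t^2+\beta y_t^2}\Big]\le
\begin{cases}
\cS[W]&\text{under step clipping,}\\[2pt]
\cS[W]+\sqrt{\Gamma W/C}&\text{under gradient clipping.}
\end{cases}
\]
\end{theorem}

The proofs are in Appendix~\ref{app:sto}.

\begin{remark}
Under step clipping the bound has the form~\eqref{eq:claimed}, with $\tilde\delta=0$ and $r=36\nu K^2/\alpha$. Its constants differ from those of~\cite{TVL}, and some are larger. Remark~\ref{rem:step} compares the step sizes.
\end{remark}

\begin{remark}
By~\eqref{eq:weights}, $\omega=0$ whenever $C\le4MR$. Fix such a $C$, and take $T$ and the minibatch size of order $\varepsilon^{-2}$. Then $W=O(\varepsilon^2)$ and both bounds are $O(\varepsilon)$. The sample complexity $O(\varepsilon^{-4})$ announced in~\cite{TVL} therefore does hold for \textsc{badr-sgd}.
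\end{remark}

\section{Concluding remarks}
An unbounded mixed derivative affects the analysis only through the factor $\|v\|$ in~\eqref{eq:g} below. With exact oracles, the dual iterates stay in a ball. With noise, their excursions produce a bilinear error, which a bounded step lets us absorb. Clipping before the projection has a separate cost, because a gradient component blocked by the constraint still shortens the step.

\appendix
\section{Convergence proofs}

\subsection{The deterministic case}\label{app:det}
Assumptions~\ref{as:U} and~\ref{as:F} and condition~\eqref{eq:weights} are in force throughout.

\subsubsection{Regularity of the implicit problem}
The first lemma includes Lipschitz estimates of the kind introduced in~\cite{GW}.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $\lambda,\lambda'\in\cC$ and $w,v\in\RR^d$. Write $w^\star=w^\star(\lambda)$, $v^\star=v^\star(\lambda)$ and $\delta=\|w-w^\star\|+\|\lambda'-\lambda\|$. Then $\|v^\star\|\le R$ and
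\begin{align}
\|h(w,v^\star,\lambda')\|&\le\mu N\delta,\label{eq:h}\\
\|g(w,v,\lambda')-\nabla\varphi(\lambda)\|&\le(\ell+K\|v\|)\,\delta+M\|v-v^\star\|.\label{eq:g}
\end{align}
The maps $w^\star$, $v^\star$ and $\nabla\varphi$ are Lipschitz on $\cC$, with constants $m$, $N(1+m)$ and $L_\varphi$.
\end{lemma}

\begin{proof}
Evaluating derivatives at $(w^\star,\lambda)$, we have $v^\star=-A^{-1}\nabla_w\cU$, so $\|v^\star\|\le R$. By the implicit function theorem, $w^\star$ has Jacobian $-A^{-1}B$. Hence $w^\star$ is $m$-Lipschitz on the convex set $\cC$, and $\nabla\varphi(\lambda)=g(w^\star,v^\star,\lambda)$ by the chain rule.

For fixed $v$, the maps $h$ and $g$ are Lipschitz in $(w,\lambda)$ with constants $\ell+H\|v\|$ and $\ell+K\|v\|$. This gives~\eqref{eq:h} and~\eqref{eq:g}, because
\[
h(w^\star,v^\star,\lambda)=0,\qquad g(w^\star,v,\lambda)-\nabla\varphi(\lambda)=B(w^\star,\lambda)^\top(v-v^\star).
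\]
Now take $w=w^\star(\lambda')$ and $v=v^\star(\lambda')$, so that $\delta\le(1+m)\|\lambda'-\lambda\|$. Since $h(w,v^\star,\lambda')=A(w,\lambda')(v^\star-v)$, \eqref{eq:h} gives $\|v-v^\star\|\le N\delta$. Then~\eqref{eq:g} gives $\|\nabla\varphi(\lambda')-\nabla\varphi(\lambda)\|\le(\ell+KR+MN)\delta$.
\end{proof}

\subsubsection{Lower and dual control}
The second lemma allows an arbitrary move of the upper variable.

\begin{lemma}[Tracking]\label{lem:track}
Let $\lambda,\lambda_+\in\cC$, $w_+=w-\tau\nabla_w\cF(w,\lambda)$ and $v_+=v-\rho h(w,v,\lambda)$. Mark the errors of $(w_+,v_+,\lambda_+)$ with a subscript $+$. Then
\[
\Phi-\Phi_+\ge\tfrac34\cE-\Lambda\|\lambda_+-\lambda\|^2.
\]
\end{lemma}

\begin{proof}
Let $s=\|\lambda_+-\lambda\|$. The map $w\mapsto w_+$ fixes $w^\star(\lambda)$ and has Jacobian $I-\tau A$. The dual update reads
\[
v_+-v^\star(\lambda)=\big(I-\rho A(w,\lambda)\big)\big(v-v^\star(\lambda)\big)-\rho\,h(w,v^\star(\lambda),\lambda).
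\]
As $\|I-\tau A\|\le1-1/\kappa$ and $\|I-\rho A\|\le1-1/\kappa'$, Lemma~\ref{lem:pert} yields
\[
x_+\le\Big(1-\frac1\kappa\Big)x+ms,\qquad
y_+\le\Big(1-\frac1{\kappa'}\Big)y+\frac{N}{\kappa'}x+N(1+m)s.
\]
If $k\ge1$ and $0\le z_+\le(1-1/k)z+u/k$, convexity of the square gives $k(z^2-z_+^2)\ge z^2-u^2$. Therefore
\begin{align*}
\kappa(x^2-x_+^2)&\ge x^2-\kappa^2m^2s^2,\\
\kappa'(y^2-y_+^2)&\ge y^2-2N^2x^2-2\kappa'^2N^2(1+m)^2s^2.
\end{align*}
Add these with weights $\alpha$ and $\beta$, and use $2\beta N^2\le\alpha/4$.
\end{proof}

\subsubsection{Upper level descent}
The third lemma is the standard estimate for an inexact projected step~\cite{GLZ}.

\begin{lemma}[Descent]\label{lem:desc}
Let $\lambda\in\cC$, $\eta>0$, $D=D_\eta(\lambda,u)$ and $e=\|u-\nabla\varphi(\lambda)\|$. Then
\[
\frac{\varphi(\lambda)-\varphi(\lambda-\eta D)}{\eta}\ge\Big(1-\frac{\eta L_\varphi}{2}\Big)\|D\|^2-e\|D\|,
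\qquad \|D_\eta(\lambda,\nabla\varphi(\lambda))\|\le\|D\|+e.
\]
\end{lemma}

\begin{proof}
The variational inequality of the projection, tested at $\lambda$, gives $\langle u,D\rangle\ge\|D\|^2$. Thus $\langle\nabla\varphi(\lambda),D\rangle\ge\|D\|^2-e\|D\|$, and the first claim follows from $L_\varphi$-smoothness. The second holds because the projection is nonexpansive.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:det} and Corollary~\ref{cor:det}}\leavevmode

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Here $\kappa'=\kappa$. From $v_{t+1}=(I-\rho A)v_t-\rho\nabla_w\cU$ we get $\|v_{t+1}\|\le(1-1/\kappa)\|v_t\|+R/\kappa$. By induction, $\|v_t\|\le R+y_0$ for all $t$. By~\eqref{eq:g} and Cauchy--Schwarz, the error $e_t=\|g(w_t,v_t,\lambda_t)-\nabla\varphi(\lambda_t)\|$ then satisfies
\begin{equation}\label{eq:err}
e_t\le\sqrt{\alpha/12}\;x_t+\sqrt{\beta/6}\;y_t\le\tfrac12\sqrt{\cE_t}.
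\end{equation}
Let $D_t=(\lambda_t-\lambda_{t+1})/\gamma$ and $\psi_t=\frac8\gamma(\varphi(\lambda_t)-\inf_\cC\varphi)+4\Phi_t\ge0$. Lemmas~\ref{lem:track} and~\ref{lem:desc}, with $2e_t\|D_t\|\le e_t^2+\|D_t\|^2$, give
\begin{align*}
\psi_t-\psi_{t+1}&\ge4(1-\gamma L_\varphi-\gamma^2\Lambda)\|D_t\|^2+3\cE_t-4e_t^2\\
&\ge2\|D_t\|^2+2e_t^2+\cE_t\ \ge\ \|\bar D_t\|^2+\cE_t.
\end{align*}
The second inequality uses the condition on $\gamma$ and~\eqref{eq:err}. The third uses $\|\bar D_t\|\le\|D_t\|+e_t$. Summing over $t<T$ proves~\eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Since $\kappa\ge1$, both weights satisfy the lower bounds on $\alpha$. Since $\gamma\kappa\le1$,
\[
2L_\varphi+2\gamma\Lambda\le2L_\varphi+2\kappa m^2\bar\alpha_4+48\,\kappa M^2N^2(1+m^2)\le\bar\gamma^{-1}\le\gamma^{-1}.
\]
So Theorem~\ref{thm:det} applies.
\end{proof}

\subsection{The stochastic case}\label{app:sto}

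\subsubsection{Proof of Proposition~\ref{prop:counter}}\leavevmode

\begin{proof}
Let $\cC$ be the simplex in $\RR^3$ with vertices $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Fix $0<\epsilon\le1/32$ and take
\[
\cF(w,\lambda)=\tfrac12\sum_{a=1}^3\lambda_a\|w-\mathbf e_a\|^2,\qquad
\cU(w,\lambda)=\langle c,w\rangle,\qquad c=(\epsilon,-\epsilon,2).
\]
The assumptions hold with $\mu=\ell=H=1$, $L=K=2$, $G=M=3$ and $V=0$. In particular $\gamma\le1/L_\varphi\le1$. On $\cC$ we have $w^\star(\lambda)=\lambda$, $v^\star(\lambda)=-c$ and $\varphi(\lambda)=\langle c,\lambda\rangle$. Start from $w_0=\lambda_0=\mathbf e_1$ and $v_0=-c$. Then $x_0=y_0=0$, $\Delta=2\epsilon$, and $v_t=-c$ for all $t$.

Both $\tilde g_t$ and $\nabla\varphi(\lambda_t)$ have the form $g(w,-c,\lambda)=c-\langle c,w\rangle\mathbf 1$. Two coordinates of this vector differ by more than $2$, so its norm exceeds $1$ and $\theta_t\le C$. Multiples of $\mathbf 1$ do not affect the projection onto $\cC$. Moreover, for $0<\eta\epsilon\le p\le1$,
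\[
\proj_\cC\big((p,1-p,0)-\eta c\big)=(p-\eta\epsilon,\ 1-p+\eta\epsilon,\ 0),
\]
because this point is the projection onto the nonnegative orthant and lies in $\cC$.

Choose $C=1/(2\gamma\epsilon T)$. By induction, $\lambda_t=(p_t,1-p_t,0)$ with $p_t\ge1-t\gamma C\epsilon\ge1/2$ for $t\le T$. Hence $\bar D_t=(\epsilon,-\epsilon,0)$ under either convention, and the left side of~\eqref{eq:claimed} is at least $\sqrt2\,\epsilon$. The right side equals $\cS[32\epsilon^2C+rC^2]$, which tends to $32\epsilon^2\le\epsilon$ as $T\to\infty$.

The violation persists for small positive bounds $V$, since the constants of~\cite{TVL} are continuous at $V=0$ and its step $\gamma$ does not increase with $V$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sto}}\leavevmode

\begin{proof}
Write $\Av[z_t]=\frac1T\sum_{t<T}\EE z_t$ and
\begin{gather*}
D_t=D_{\gamma\theta_t}(\lambda_t,\tilde g_t),\qquad e_t=\|\tilde g_t-\nabla\varphi(\lambda_t)\|,\qquad
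\xi_t=\|\tilde g_t-g(w_t,v_t,\lambda_t)\|,\\
J=\Av[\|D_t\|],\qquad Q=\Av[\theta_t\|D_t\|^2],\qquad Z=\Av[\cE_t],\qquad P=\Av[CKx_ty_t].
\end{gather*}
Under both rules, $\|\lambda_{t+1}-\lambda_t\|/\gamma=\theta_t\|D_t\|\le C$.

\emph{Dual moments.} The conditional mean of $v_{t+1}$ has norm at most $(1-1/\kappa')\|v_t\|+R/\kappa'$. Its conditional variance is at most $\rho^2(V_A\|v_t\|^2+V_w)$. By convexity and $\rho^2V_A\le1/(4\kappa')$,
\[
\EE\|v_{t+1}\|^2\le\Big(1-\frac3{4\kappa'}\Big)\EE\|v_t\|^2+\frac{R^2+\rho V_w/\mu}{\kappa'}.
\]
By induction $\EE\|v_t\|^2\le\nu$. It follows that $\EE y_t^2\le2\nu+2R^2\le3\nu$ and $\EE\xi_t^2\le\sigma^2$.

\emph{Tracking.} Condition on the past and on the estimates of $B$ and $\nabla_\lambda\cU$. This fixes $\lambda_{t+1}$, and by independence the mean of $(w_{t+1},v_{t+1})$ is still the exact update. The mean of $\Phi_{t+1}$ is thus its value at the exact update plus the weighted variances. These have expectation at most $\kappa\alpha\tau^2V_F+\kappa'\beta\rho^2(V_w+\nu V_A)=n$. Lemma~\ref{lem:track} and $\gamma^2\Lambda\le1/36$ give
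\begin{equation}\label{eq:Z}
\tfrac34Z\le\Phi_0/T+n+\tfrac1{36}\Av[\theta_t^2\|D_t\|^2]\le\Phi_0/T+n+\tfrac1{36}Q.
\end{equation}

\emph{The product term.} We have $\|v_t\|\le R+y_t$. Arguing as in~\eqref{eq:err}, we get from~\eqref{eq:g}
\begin{equation}\label{eq:errsto}
e_t\le\tfrac12\sqrt{\cE_t}+\xi_t+Kx_ty_t.
\end{equation}
From $4CKx_ty_t\le\alpha x_t^2+(4K^2C^2/\alpha)y_t^2$ and $\EE y_t^2\le3\nu$ we obtain
\begin{equation}\label{eq:P}
4P\le Z+\omega.
\end{equation}
All averages are finite: $Z$ by the first inequality in~\eqref{eq:Z}, then $P$, then $J\le\Gamma+\Av[e_t]$ and $Q\le CJ$.

\emph{Descent.} Apply Lemma~\ref{lem:desc} with $\eta=\gamma\theta_t\le1/(2L_\varphi)$, insert~\eqref{eq:errsto}, and use $\theta_t\|D_t\|\le C$ on the product term:
\begin{align*}
\frac{\varphi(\lambda_t)-\varphi(\lambda_{t+1})}{\gamma}
&\ge\tfrac34\theta_t\|D_t\|^2-\theta_t\|D_t\|\big(\tfrac12\sqrt{\cE_t}+\xi_t\big)-CKx_ty_t\\
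&\ge\tfrac14\theta_t\|D_t\|^2-\tfrac14\cE_t-\xi_t^2-CKx_ty_t.
\end{align*}
The second line uses $ab\le a^2/4+b^2$ twice, and $\theta_t\le1$. Averaging and using~\eqref{eq:P}, we find $Q\le4\Delta/(\gamma T)+2Z+4\sigma^2+\omega$. Twice this inequality plus $18$ times~\eqref{eq:Z} yields
\[
\tfrac32Q+9Z+12\sigma^2+\omega\le W.
\]
By Cauchy--Schwarz, with $\frac23+\frac14+\frac1{12}=1$, and by~\eqref{eq:P},
\begin{equation}\label{eq:two}
\sqrt Q+\tfrac32\sqrt Z+\sigma\le\sqrt W,\qquad Q+2P\le W.
\end{equation}

\emph{Conclusion.} If $\bar D_t$ is defined with step $\gamma\theta_t$, Lemma~\ref{lem:desc} gives $\|\bar D_t\|\le\|D_t\|+e_t$. The same holds with step $\gamma$, since $\eta\mapsto\|D_\eta(\lambda,u)\|$ is nonincreasing \cite[Theorem~10.9]{Beck}. By~\eqref{eq:errsto}, $\Av[e_t]\le\frac12\sqrt Z+\sigma+P/C$. With~\eqref{eq:two}, this gives $\Av[e_t]\le\cS[W]$ and
\begin{equation}\label{eq:last}
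\Av\big[\|\bar D_t\|+\sqrt{\cE_t}\big]\le\sqrt W+(J-\sqrt Q)+P/C.
\end{equation}
It remains to bound $J$, using the Cauchy--Schwarz inequality $J^2\le Q\Av[1/\theta_t]$.

Under step clipping, either $\theta_t=1$ or $\theta_t\|D_t\|=C$. So $J^2\le Q(1+J/C)$, whence $J-\sqrt Q\le Q/C$. By~\eqref{eq:two}, the right side of~\eqref{eq:last} is at most $\cS[W]$.

Under gradient clipping, $1/\theta_t\le1+(\Gamma+e_t)/C$. So $\Av[1/\theta_t]\le(1+\sqrt W/C)^2+\Gamma/C$, whence
\[
J-\sqrt Q\le\sqrt{QW}/C+\sqrt{\Gamma Q/C}.
\]
By~\eqref{eq:two}, $Q\le W$ and $\sqrt{QW}+P\le(Q+2P+W)/2\le W$. The right side of~\eqref{eq:last} is therefore at most $\cS[W]+\sqrt{\Gamma W/C}$.
\end{proof}

\begin{remark}\label{rem:step}
Theorem~\ref{thm:sto} covers the step $\bar{\bar\gamma}$ and the weight $\tilde\alpha$ of~\cite{TVL}, once they are read consistently with the proofs given there. That is, $\rho=\min\{1/L,\mu/(4V_A)\}$, the explicit factor $L^{w,w}_{\cF,2}$ is read as $K$, and the bound $\kappa+4\mu^{-2}V_w$ used for $\kappa'$ is read as $\kappa+4\mu^{-2}V_A$. Then $\tilde\alpha\ge\frac32\ell^2+90K^2R^2+672M^2N^2$, so $\alpha=9\tilde\alpha$ satisfies~\eqref{eq:weights}. With this choice,
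\begin{align*}
\bar{\bar\gamma}^{-1}&\ge2L_\varphi+\frac{48\kappa^2m^2\tilde\alpha+648\kappa'^2M^2N^2(1+m^2)}{L_\varphi}\\
&\ge2L_\varphi+\frac{5\Lambda}{L_\varphi}\ \ge\ \max\{2L_\varphi,6\sqrt\Lambda\}.
\end{align*}
\end{remark}

\end{document}
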